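# Sharp Refreshment Thresholds for Randomized Hamiltonian Monte Carlo and the Limits of Dimension-Free Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Hamiltonian Monte Carlo (RHMC) follows an exact Hamiltonian flow and, at rate $\lambda$, refreshes the velocity by an autoregressive step with parameter $\alpha\in[0,1)$. For potentials with Hessian between $mI$ and $MI$, Deligiannidis, Paulin, Bouchard-Côté and Doucet proved dimension-free $H^1$ decay and Wasserstein contraction at a rate close to $(1+\alpha)m/\sqrt M$. We determine how far these rates can be improved in the worst case over this class, allowing any dimension-free prefactor. Exponential decay in $H^1$ holds if and only if $\lambda>(M-m)/\sqrt{8(M+m)}$. For fixed $\alpha$ and $\kappa=M/m\to\infty$, the best $H^1$ rate is asymptotically $4\sqrt2/(1-\alpha^2)$ times the known one. For Wasserstein contraction, the synchronous coupling is worst-case optimal at every time. In the same limit, the known contraction rate can be multiplied by $1+(A_*+o(1))/\log^2\kappa$ and no more, where $A_*$ is explicit and equals $2\pi^2$ for $\alpha=0$. For the $W_2$ distance to equilibrium we bound the possible gain, without identifying the optimal constant.

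**Keywords:** Randomized Hamiltonian Monte Carlo; Lower bounds; Coupling; Hypocoercivity; Lyapunov exponents.

## 1 Introduction

Suppose that we wish to sample from a density proportional to $e^{-U}$ on $\mathbb R^d$, where $mI\preceq\nabla^2U\preceq MI$. Randomized Hamiltonian Monte Carlo [1] alternates Hamiltonian motion with velocity refreshments at Poisson times. Refreshments are needed for ergodicity, but frequent ones make the motion diffusive. The speed that can be guaranteed therefore depends on how small the refreshment rate $\lambda$ may be taken.

Deligiannidis, Paulin, Bouchard-Côté and Doucet [6, Theorems 3 and 5] proved three dimension-free estimates for RHMC with autoregressive parameter $\alpha$: contraction of a synchronous coupling, convergence to equilibrium in $W_2$, and decay in the Sobolev space $H^1$. For large $\kappa=M/m$, all three use $\lambda\approx2\sqrt M/(1-\alpha^2)$ and give the rate $(1+\alpha)m/\sqrt M$ for squared distances. Their proofs use constant quadratic forms, and they report numerical evidence that their parameters are nearly optimal within that method. Riou-Durand and Vogrinc [15] refined the Wasserstein rate without changing its leading order.

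For Gaussian targets, [6] obtains a rate of order $\sqrt m$ by taking $\lambda$ of order $\sqrt m$. With full refreshment, this rate is now known for general strongly log-concave targets in $L^2$ (Lu and Wang [11]). Following Lu [10], it is also known in relative entropy (Monmarché and Wang [14]; Mitra, Srinivasan, Wang and Wibisono [12]). One might therefore expect a better coupling or a better equivalent norm to accelerate the estimates of [6] too.

We show that this is impossible for fixed $\alpha$. Moreover, $H^1$ decay and contraction have different optimal rates. For $\alpha=0$ and $\kappa\to\infty$, our results are as follows, up to lower-order terms.

| Estimate | Threshold for $\lambda/\sqrt M$ | Best rate, in units of $m/\sqrt M$ |
|---|---|---|
| Decay in $H^1$ | $1/\sqrt8$ | $4\sqrt2$ |
| $W_2$ distance to equilibrium | at least $1/\sqrt2$ | at most $2\sqrt2$ |
| Contraction in $W_p$, $1\le p\le2$ | $2(1-2\pi^2/\log^2\kappa)$ | $1+2\pi^2/\log^2\kappa$ |

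The closest negative results that we know concern a restricted method or a different process. Monmarché [13, Proposition 4] found the friction threshold for contraction of kinetic Langevin dynamics in a family of quadratic norms. Chen and Vempala [5] proved a lower bound for HMC with fixed integration time, which randomization avoids. Bou-Rabee [2] proved non-acceleration for standard splittings of Langevin dynamics. Chen, Chewi, Lu and Zhang [4] used non-commuting Hessians to make one step of a midpoint scheme expand. Our bounds concern the exact RHMC semigroup, and they allow every coupling and every uniformly equivalent metric.

Two mechanisms are involved. In $H^1$, a dimension-free averaging lemma shows that a single refreshment at a random time removes high frequencies. The probability $e^{-\lambda t}$ of no refreshment then competes with the Lyapunov exponent of the Hamiltonian flow. This follows the classical treatment of transport semigroups [8, 16], and a similar role of Lyapunov exponents is known for ideal fluids [17]. For contraction, we show that a strongly convex potential can record the refreshment times in extra coordinates and adapt its Hessian to them. The worst case over potentials thus becomes a stochastic control problem.

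Section 2 states the results, and Sections 3–5 prove them. Two auxiliary lemmas are given in the Appendix.

## 2 Main results

### 2.1 Notation

Fix $0<m<M$ and put $\kappa=M/m$ and $\bar m=(M+m)/2$. Let $\mathcal S$ be the class of all $U\in C^2(\mathbb R^d)$, in all dimensions $d\ge1$, with $mI\preceq\nabla^2U\preceq MI$. For $U\in\mathcal S$ and $z=(x,v)$, let
$$\pi(dz)\propto e^{-U(x)-|v|^2/2}\,dz.$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, also for vector-valued functions. The space $H^1$ consists of the $f\in L^2(\pi)$ with $\nabla f=(\nabla_xf,\nabla_vf)\in L^2(\pi)$. The Wasserstein distance $W_p$ is Euclidean and is applied to laws with finite $p$-th moment. In the constant $A_*$ and in Section 5, $\pi$ denotes the number.

### 2.2 Randomized Hamiltonian Monte Carlo

Let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla U(x)$. The operators $T^tf=f\circ\Phi_t$ form a unitary group on $L^2(\pi)$, with generator $B$. For $0\le\alpha<1$, let
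$$Qf(x,v)=\mathbb E f\big(x,\alpha v+\sqrt{1-\alpha^2}\,\xi\big),\qquad \xi\sim N(0,I).$$
RHMC has generator $B+\lambda(Q-I)$, where $\lambda>0$, and semigroup $P^t$. We put $\gamma=\lambda(1-\alpha)$.

For a nonempty family $\mathcal U\subset\mathcal S$, consider the estimates
$$\begin{aligned}
\|P^tf\|^2&\le Ce^{-\mu t}\|f\|^2 &&\text{for centred } f\in L^2(\pi),\\
\|\nabla P^tf\|^2&\le Ce^{-\mu t}\|\nabla f\|^2&&\text{for } f\in H^1,\\
W_2^2(\nu P^t,\pi)&\le Ce^{-\mu t}W_2^2(\nu,\pi)&&\text{for all }\nu,\\
W_p^2(\nu P^t,\nu'P^t)&\le Ce^{-\mu t}W_p^2(\nu,\nu')&&\text{for all }\nu,\nu'.
\end{aligned}$$
Let $\mu_{L^2}(\mathcal U)$, $\mu_{H^1}(\mathcal U)$, $\mu_{\rm eq}(\mathcal U)$ and $\mu_p(\mathcal U)$ be the respective suprema of the $\mu\in\mathbb R$ for which a single finite $C$ works for all $U\in\mathcal U$ and $t\ge0$. We omit $\mathcal U$ when $\mathcal U=\mathcal S$. In that case $C$ may depend on $m,M,\lambda,\alpha,\mu,p$, but not on $d$ or $U$. Passing to a uniformly equivalent metric, such as those of [6], leaves these rates unchanged.

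For $U(x)=mx^2/2$ the mean position solves $\ddot x+\gamma\dot x+mx=0$. Testing with linear functions shows that all four rates over $\mathcal S$ are at most
$$\mu_G(\gamma):=\gamma-\sqrt{(\gamma^2-4m)_+}\le 4m/\gamma. \tag{2.1}$$
This bound alone still permits the rate $2\sqrt m$.

### 2.3 Main results

#### 2.3.1 Sobolev rates

Let $J_t(\mathcal U)=\sup_{U\in\mathcal U}\sup_z\|D\Phi_t(z)\|_{\rm op}$. By submultiplicativity, the Lyapunov exponent $\chi(\mathcal U)=\lim_{t\to\infty}t^{-1}\log J_t(\mathcal U)$ exists. Define
$$\chi_*=\frac{M-m}{\sqrt{8(M+m)}}.$$

**Theorem 1.** *For every $\lambda>0$, $0\le\alpha<1$ and nonempty $\mathcal U\subset\mathcal S$,*
$$\mu_{H^1}(\mathcal U)=\min\big\{\mu_{L^2}(\mathcal U),\;2(\lambda-\chi(\mathcal U))\big\}.\tag{2.2}$$
*Moreover $\chi(\mathcal S)=\chi_*$, and for each $\chi<\chi_*$ some smooth $U\in\mathcal S$ on $\mathbb R^4$ has $\chi(\{U\})\ge\chi$. In particular, $\mu_{H^1}>0$ if and only if $\lambda>\chi_*$.*

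Thus for $\lambda<\chi_*$ there is a four-dimensional target on which the $H^1$ operator norm of $P^t$ grows exponentially, although its norm on centred $L^2$ functions decays exponentially.

#### 2.3.2 Wasserstein rates

**Theorem 2.** *For every $\lambda>0$, $0\le\alpha<1$ and nonempty $\mathcal U\subset\mathcal S$, we have $\mu_{\rm eq}(\mathcal U)\le\mu_{H^1}(\mathcal U)$. Over the whole class, $\mu_{\rm eq}\le\lambda-2\chi_*$.*

We next describe the control problem. The *history* at time $s$ is $(t_1,\dots,t_n,s)$, where $0<t_1<\dots<t_n<s$ are the refreshment times before $s$. A *control* is a Borel function $H_s$ of the history whose values are symmetric $k\times k$ matrices with spectrum in $[m,M]$. It drives the linear system
$$\dot x=v,\qquad\dot v=-H_sx,\qquad v\mapsto\alpha v\ \text{ at refreshment times}.\tag{2.3}$$
Let $G_p(t)$ be the supremum of $(\mathbb E|(x_t,v_t)|^p)^{1/p}$ over all $k$, all controls and all unit vectors $(x_0,v_0)$.

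**Theorem 3.** *For every $\lambda>0$, $0\le\alpha<1$, $1\le p<\infty$ and $t\ge0$,*
$$\sup_{U\in\mathcal S}\ \sup_{\nu\ne\nu'}\frac{W_p(\nu P^t,\nu'P^t)}{W_p(\nu,\nu')}=G_p(t).$$
*The upper bound is achieved by the synchronous coupling.*

With the convention $\sigma=1$ for $\alpha=0$, put
$$\sigma=1+\frac{2\alpha^2\log\alpha}{1-\alpha^2}\in(0,1],\qquad A_*=2\pi^2\sigma^2,\qquad \lambda_A=\frac{2\sqrt{M+m}}{1-\alpha^2}\Big(1-\frac{A}{\log^2\kappa}\Big).$$

**Theorem 4.** *Fix $0\le\alpha<1$ and $A>0$. There are $\kappa_0$ and $C$, depending only on $\alpha$ and $A$, such that the following hold for $\kappa\ge\kappa_0$ and $1\le p\le2$.*

*(i) If $A<A_*$ and $\lambda\ge\lambda_A$, then $\mu_p\ge\frac{2m}{\gamma}(1-C/\log^3\kappa)>0$.*

*(ii) If $A>A_*$ and $\lambda\le\lambda_A$, then $\mu_p\le0$.*

**Corollary 5.** *Fix $0\le\alpha<1$ and $1\le p\le2$. As $\kappa\to\infty$,*
$$\sup_\lambda\mu_{H^1}=\frac{4\sqrt2+o(1)}{1-\alpha}\,\frac m{\sqrt M},\qquad \sup_\lambda\mu_{\rm eq}\le\frac{2\sqrt2+o(1)}{1-\alpha}\,\frac m{\sqrt M},$$
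$$\sup_\lambda\mu_p=(1+\alpha)\frac m{\sqrt M}\Big(1+\frac{A_*+o(1)}{\log^2\kappa}\Big).$$

**Remark 1.** The restriction to fixed $\alpha$ matters. With $\lambda=\chi_*+2\sqrt m$ and $1-\alpha=2\sqrt m/\lambda$, Theorem 1 and Lemma A.1 give $\mu_{H^1}\ge\sqrt m/5$. Conversely, Theorem 1 and (2.1) give $\mu_{H^1}\le4m/((1-\alpha)\chi_*)$ for every $\lambda$. An $H^1$ rate of order $\sqrt m$ is therefore possible, but requires $1-\alpha=O(\kappa^{-1/2})$.

**Remark 2.** Theorem 2 concerns estimates with $W_2$ on both sides, on phase space, as in [6]. It does not conflict with faster bounds in terms of the initial entropy. We do not know whether the constant $2\sqrt2$ is attained.

**Sketch of proof of Theorem 4.** Take $\alpha=0$ and $M\approx1$. Suppose the control turns the vector $x$ with a small angular velocity $w$. The centrifugal force is $w^2|x|$, while the Hessian bounds impose an inward force of about $(m+\dot w^2)|x|$. Each refreshment resets $w$ to zero. The balance is governed by Hardy's inequality
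$$\int_0^\infty e^{-\lambda t}w^2\,dt\le\frac4{\lambda^2}\int_0^\infty e^{-\lambda t}\dot w^2\,dt,\qquad w(0)=0,$$
whose sharp constant gives the threshold $\lambda=2$. Only the range $\sqrt m\lesssim w\lesssim1$ is usable. This cutoff produces the logarithmic correction, as in the Brunet–Derrida effect [3]. The full proof is in Section 5.

## 3 Proof of Sobolev rates – Theorem 1

In this section, constants do not depend on $d$ or $U$.

### 3.1 A dimension-free averaging lemma

The operator $Q$ is self-adjoint, with $\nabla_xQ=Q\nabla_x$ and $\nabla_vQ=\alpha Q\nabla_v$. It multiplies Hermite polynomials of degree $k$ in $v$ by $\alpha^k$. The adjoint of $\nabla_v$ satisfies $\|\nabla_v^*b\|^2\le\|b\|^2+\|\nabla_vb\|^2$. Hence, with $c_\alpha^2=\sup_{k\ge0}(k+1)\alpha^{2k}$,
$$\|\nabla_vQf\|\le c_\alpha\|f\|,\qquad\|\nabla_v^*Qb\|\le c_\alpha\|b\|.\tag{3.1}$$

Write $\Phi_r=(X_r,V_r)$. The variational equation gives $\|D\Phi_r\|_{\rm op}\le e^{C|r|}$. For $|r|\le1$ it also gives $D\Phi_r=I+O(|r|)$ and $\partial_vX_r=rI+O(|r|^3)$ in operator norm. By the chain rule,
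$$\|\nabla_xT^rF-T^r\nabla_xF\|\le C|r|\,\|\nabla F\|,\tag{3.2}$$
$$\|\nabla_vT^rF-rT^r\nabla_xF\|\le C|r|^3\|\nabla_xF\|+C\|\nabla_vF\|.\tag{3.3}$$
Conditioning on the refreshment times also yields
$$\|\nabla P^tf\|\le e^{Ct}\|\nabla f\|.\tag{3.4}$$

**Lemma 1.** *For all $t,\epsilon>0$ there is $C=C(t,\epsilon,M,\lambda,\alpha)$ such that, for all $U\in\mathcal S$ and $f\in H^1$,*
$$\|\nabla(P^t-e^{-\lambda t}T^t)f\|\le\epsilon\|\nabla f\|+C\|f\|.$$

*Proof.* Normalize $\|\nabla f\|=1$ and write $\eta=\|f\|$. For $0\le s\le\delta\le1$, put
$$g_s=\nabla_xT^sf,\qquad a_s=T^{-s}Q^2g_s,$$
where the operators act componentwise. Both have norm at most $C$. By (3.2),
$$\|Qg_s\|^2=\langle Q^2g_s,g_s\rangle\le\langle a_s,\nabla_xf\rangle+C\delta.\tag{3.5}$$

We claim that the $a_s$ are almost orthogonal when $\eta$ is small. Let $s'=s+r\in[0,\delta]$ and $F=Q^2T^sf$. Then
$$\langle a_s,a_{s'}\rangle=\langle T^r\nabla_xF,Q^2g_{s'}\rangle.$$
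We have $\|F\|\le\eta$ and $\|\nabla_vF\|\le C\eta$. Applying (3.3), integrating by parts in $v$ and using (3.1), we find
$$|r|\,|\langle a_s,a_{s'}\rangle|\le|\langle T^rF,\nabla_v^*Q^2g_{s'}\rangle|+C|r|^3+C\eta\le C(|r|^3+\eta).$$
Since also $|\langle a_s,a_{s'}\rangle|\le C$, it follows that $|\langle a_s,a_{s'}\rangle|\le C\delta^2+C(\eta/|r|)^{1/2}$. Integrating over $s$ and $s'$ gives
$$\Big\|\frac1\delta\int_0^\delta a_s\,ds\Big\|\le C\delta+C(\eta/\delta)^{1/4}.$$

Insert this in (3.5), undo the normalization and apply Young's inequality. Together with (3.1) for the $v$-derivative, this gives
$$\frac1\delta\int_0^\delta\|\nabla QT^sf\|^2ds\le C\delta\|\nabla f\|^2+C_\delta\|f\|^2.$$
Take $\delta=t/n$ and sum this bound over the functions $T^{j\delta}f$, $0\le j<n$. The result is
$$\int_0^t\|\nabla QT^sf\|^2ds\le C_t\,\delta\|\nabla f\|^2+C_{t,\delta}\|f\|^2.$$
For large $n$, the lemma now follows from (3.4), the Cauchy–Schwarz inequality and Duhamel's formula
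$$P^t-e^{-\lambda t}T^t=\lambda\int_0^te^{-\lambda s}P^{t-s}QT^s\,ds.\qquad\square$$

### 3.2 The largest Lyapunov exponent

Suppose $\dot x=v$ and $\dot v=-H_tx$ with $mI\preceq H_t\preceq MI$. Then
$$\frac d{dt}\big(\bar m|x|^2+|v|^2\big)=2v\cdot(\bar mI-H_t)x\le(M-m)|x||v|\le2\chi_*\big(\bar m|x|^2+|v|^2\big).$$
Applied to the variational equation, this shows that $\chi(\mathcal S)\le\chi_*$.

Conversely, let $0<\chi<\chi_*$ and set
$$\omega^2=\bar m-\chi^2\in(m,M),\qquad h=-(\chi+i\omega)^2.$$
Then $|h-\bar m|=2\chi\sqrt{\bar m}<(M-m)/2$. Identify $\mathbb R^2$ with $\mathbb C$. Choose $b\in C_c^\infty(\mathbb C;\mathbb C)$ with $|b|\le1$ and $b(s)=s^2$ on the unit circle, and define
$$H(s)y=\bar m\,y+(h-\bar m)\,b(s)\,\overline y.$$
This real-linear map is symmetric, with eigenvalues $\bar m\pm|h-\bar m||b(s)|$. Lemma A.2 provides a smooth $U\in\mathcal S$ on $\mathbb R^4$ such that, near $\{y=0\}$,
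$$U(s,y)=\tfrac12\omega^2|s|^2+\tfrac12\,y\cdot H(s)y.$$
Its flow has the periodic orbit $s=e^{i\omega t}$, $y=0$. Along this orbit, the variational equation in the $y$ direction is $\ddot y=-H(e^{i\omega t})y$. It is solved by $y=e^{(\chi+i\omega)t}$, because then $e^{2i\omega t}\overline y=y$ and so $Hy=hy$. Hence $\chi(\{U\})\ge\chi$.

### 3.3 Proof of Theorem 1

**Upper bounds.** For $a\in C_c^\infty(\mathbb R^{2d})$ and a unit vector $\xi$, let $f_n(z)=n^{-1}a(z)\sin(n\xi\cdot z)$. Then $\|f_n\|\to0$, and the Riemann–Lebesgue lemma gives
$$\frac{\|\nabla T^tf_n\|^2}{\|\nabla f_n\|^2}\longrightarrow\frac{\int a^2\,|D\Phi_t(\Phi_{-t}z)^{\mathsf T}\xi|^2\,d\pi}{\int a^2\,d\pi}.\tag{3.6}$$
Since $D\Phi_t$ is continuous, the limit can be made arbitrarily close to $J_t(\{U\})^2$. By Lemma 1, the norm of $P^t$ with respect to $\|\nabla\cdot\|$ is therefore at least $e^{-\lambda t}J_t(\{U\})$. Thus $\mu_{H^1}(\mathcal U)\le2(\lambda-\chi(\mathcal U))$.

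The inequality $\mu_{H^1}(\mathcal U)\le\mu_{L^2}(\mathcal U)$ follows by the argument of [6, Section 5.2.1], which we recall. Suppose the $H^1$ estimate holds with $\theta=Ce^{-\mu t}$. The adjoint $(P^t)^*$ is $P^t$ conjugated by $v\mapsto-v$, so $S=(P^t)^*P^t$ satisfies $\|\nabla Sf\|\le\theta\|\nabla f\|$. For centred $f\in H^1$ with $\|f\|=1$, the spectral theorem and the Poincaré inequality give
$$\|P^tf\|^{2n}\le\langle f,S^nf\rangle\le\max(1,m^{-1/2})\,\theta^n\|\nabla f\|.$$
Letting $n\to\infty$ gives $\|P^tf\|^2\le\theta$. The $L^2$ estimate follows by density.

**Lower bound.** Let $\mu$ be smaller than the right side of (2.2). Choose first $t$ and then $\epsilon$ so that
$$\theta:=e^{-\lambda t}J_t(\mathcal U)+\epsilon<e^{-\mu t/2}.$$
For centred $f$, put $b_n=\|\nabla P^{nt}f\|$. Lemma 1, the $L^2$ estimate and the Poincaré inequality give
$$b_{n+1}\le\theta b_n+C\|P^{nt}f\|\le\theta b_n+C'e^{-\mu nt/2}b_0.$$
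Hence $b_n\le C''e^{-\mu nt/2}b_0$, uniformly over $\mathcal U$, and (3.4) handles intermediate times. This proves (2.2). The remaining assertions follow from Section 3.2 and Lemma A.1. $\square$

## 4 Proofs of Wasserstein rates

### 4.1 Proof of Theorem 2

Let $P$ be either $P^t$ or $T^t$. We first check the standard implication
$$W_2(\nu P,\pi)\le KW_2(\nu,\pi)\ \text{ for all }\nu\quad\Longrightarrow\quad\|\nabla Pf\|\le K\|\nabla f\|\ \text{ for all }f\in H^1.\tag{4.1}$$
By density we may take $f\in C_c^\infty$, so that $b=\nabla Pf$ is bounded and continuous. Let $\nu_\epsilon$ be the image of $\pi$ under $z\mapsto z+\epsilon b(z)$. Then $W:=W_2(\nu_\epsilon P,\pi)\le K\epsilon\|b\|$. A Taylor expansion of $f$ along an optimal coupling gives
$$\epsilon\|b\|^2+o(\epsilon)=\int f\,d(\nu_\epsilon P-\pi)\le\|\nabla f\|\,W+O(W^2).$$
This proves (4.1), and with it the first assertion.

For the second we tensorize and pass to empirical measures, a device used by Gozlan [9]. Suppose the estimate defining $\mu_{\rm eq}$ holds on $\mathcal S$ with constants $C,\mu$. Fix $U$ and $\nu$, and apply it to the potential $\sum_{i=1}^NU(x_i)$ and the initial law $\nu^{\otimes N}$. We obtain a coupling $(Z,Z')$ of $\nu^{\otimes N}P^t$ and $\pi^{\otimes N}$ with
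$$\mathbb E|Z-Z'|^2\le Ce^{-\mu t}NW_2^2(\nu,\pi).$$

All $N$ components share the same refreshment times, so $\nu^{\otimes N}P^t\ge e^{-\lambda t}(\nu T^t)^{\otimes N}$. Fix $\epsilon>0$. By the law of large numbers, with probability at least $e^{-\lambda t}-o(1)$ the empirical measures of $Z$ and $Z'$ lie within $W_2$-distance $\epsilon$ of $\nu T^t$ and $\pi$, respectively. The squared distance between these empirical measures is at most $|Z-Z'|^2/N$. Letting $N\to\infty$ and then $\epsilon\to0$ gives
$$e^{-\lambda t}W_2^2(\nu T^t,\pi)\le Ce^{-\mu t}W_2^2(\nu,\pi).$$
By (4.1) and (3.6), $J_t(\mathcal S)^2\le Ce^{(\lambda-\mu)t}$ for all $t$. Hence $\mu\le\lambda-2\chi_*$. $\square$

### 4.2 Proof of Theorem 3

Run two copies of RHMC with the same refreshment times and Gaussian variables. Condition on the initial points and on the whole Gaussian sequence. The difference of the copies then solves (2.3) with the control
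$$H_s=\int_0^1\nabla^2U\big(rX_s+(1-r)X_s'\big)\,dr.$$
Starting from an optimal coupling gives the upper bound $G_p(t)$.

For the lower bound we must realize an arbitrary control by a potential. A *clock* is a solution of the scalar equation
$$\ddot c=1-qc+\epsilon\phi(c),\qquad c(0)=\dot c(0)=0,\qquad\dot c\mapsto\alpha\dot c\ \text{ at refreshment times}.\tag{4.2}$$
Here $\phi$ is $\cos(\omega\,\cdot)$ or $\sin(\omega\,\cdot)$ for some $\omega\in\mathbb R$, and we require $[q-|\epsilon\omega|,q+|\epsilon\omega|]\subset(m,M)$. The force in (4.2) then derives from a potential whose second derivative lies in a compact subset of $(m,M)$. The position $c(s)$ is a continuous function on the space of histories
$$\mathsf H=\bigsqcup_{n\ge0}\{0<t_1<\dots<t_n<s\}.$$

**Lemma 2.** *Clock positions separate the points of $\mathsf H$.*

*Proof.* For a fixed history and fixed $\phi$, the solution of (4.2) is real analytic in $(q,\epsilon)\in\mathbb R^2$. The admissible parameters form a nonempty open set, so the clock positions determine $c(s)$ for all $(q,\epsilon)$. Let $c^0$ be the solution for $q=\epsilon=0$; it is strictly increasing. At these parameters,
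$$\partial_\epsilon c(s)=\int_0^sg(u)\,\phi(c^0(u))\,du,\qquad g(u)=\int_u^s\alpha^{\#\{i:\,u<t_i\le r\}}\,dr,$$
with $0^0=1$. By uniqueness of Fourier transforms, the clocks determine the image of the measure $g(u)\,du$ under $c^0$.

This image has support $[0,c^0(s)]$, and its density at $c^0(u)$ is $g(u)/\dot c^0(u)$. The density is positive and continuous between refreshments. At $t_i$ we have
$$g(t_i-)=\alpha g(t_i+),\qquad\dot c^0(t_i+)=\alpha\dot c^0(t_i-),$$
where $g(t_i+)$ and $\dot c^0(t_i-)$ are positive. The density therefore jumps upwards at $c^0(t_i)$, with an infinite jump if $\alpha=0$. So the clocks determine the numbers $c^0(t_1)<\dots<c^0(t_n)<c^0(s)$. The path of $c^0$ up to $t_{i+1}$ depends only on $t_1,\dots,t_i$, so these numbers determine $t_1,\dots,t_n,s$ in turn. $\square$

**Approximating the control.** Fix $t$, a control $H$ and a unit vector $(x_0,v_0)$. Solutions of (2.3) are deterministically bounded on $[0,t]$. By Grönwall's lemma, $\mathbb E|(x_t,v_t)|^p$ is therefore continuous in the control for the distance $\mathbb E\int_0^t\|H_s-H'_s\|_{\rm op}\,ds$. This is the $L^1$ distance for a finite Borel measure on $\mathsf H$.

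First move $H$ slightly towards $\bar mI$. By Lusin's theorem, it is continuous on a compact set $K\subset\mathsf H$ whose complement has small measure. By Lemma 2 and the Stone–Weierstrass theorem, it is uniformly approximated on $K$ by a symmetric-matrix-valued polynomial in finitely many clocks $c=(c_1,\dots,c_n)$. Use a smooth cutoff to interpolate this polynomial to $\bar mI$ outside a small neighbourhood of $c(K)$. We may thus assume that $H_s=\widetilde H(c(s))$, with $\widetilde H$ as in Lemma A.2.

**Constructing the potential.** Let $U_0$ be the sum of the $n$ clock potentials. Lemma A.2 gives $U\in\mathcal S$ equal to $U_0(c)+\frac12y\cdot\widetilde H(c)y$ near $\{y=0\}$. Let $Z_t^0(z)$ be the process for $U$, started at $z$, with the Gaussian variables set to zero. Let $F(z)=|(y,v_y)|$, where $v_y$ is the velocity of $y$.

Started at $0$, this process keeps $y=v_y=0$, and its other coordinates are the clocks. Let $z_\eta$ have $(y,v_y)=\eta(x_0,v_0)$ and all other coordinates zero. The linearized equation in the $y$ direction is (2.3). Hence, for every history and with a deterministic bound,
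$$\eta^{-1}F(Z_t^0(z_\eta))\to|(x_t,v_t)|\qquad\text{as }\eta\downarrow0.\tag{4.3}$$

**Restoring the noise.** The potential $U_R=R^2U(\cdot/R)$ belongs to $\mathcal S$; let $P_R^t$ be its semigroup. RHMC for $U_R$, started at $Rz$ and divided by $R$, is the process for $U$ with its Gaussian variables divided by $R$. By Grönwall's lemma it converges in $L^p$ to $Z^0_t(z)$ as $R\to\infty$. Since $F$ is 1-Lipschitz, any two laws satisfy $W_p(\nu,\nu')\ge\|F\|_{L^p(\nu)}-\|F\|_{L^p(\nu')}$. Therefore
$$\liminf_{R\to\infty}\frac{W_p(\delta_{Rz_\eta}P_R^t,\,\delta_0P_R^t)}{R\eta}\ge\eta^{-1}\big(\mathbb E\,F(Z_t^0(z_\eta))^p\big)^{1/p}.$$
Letting $\eta\downarrow0$ and using (4.3) completes the proof. $\square$

## 5 Proof of Theorem 4

Rescaling position and time, we may assume $M+m=1$. Put
$$\ell=\tfrac12\log\kappa,\qquad a=A/4,\qquad\beta=\tfrac12\lambda(1-\alpha^2).$$
Then $m=1/(1+e^{2\ell})$ and $\beta\le\gamma\le2\beta$. The value $\lambda_A$ corresponds to $\beta=1-a/\ell^2$, and $A_*$ corresponds to $2a=\pi^2\sigma^2$. By Theorem 3 and the inequalities $G_1\le G_p\le G_2$, it suffices to bound $G_2$ from above in (i) and $G_1$ from below in (ii). Throughout, $\ell$ is large, and $c,C>0$ depend only on $\alpha$ and $A$.

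### 5.1 Proof of (i)

Choose $0<\omega<\pi$ with $\sigma^2\omega^2>2a$, and $\delta\in(0,1)$ with $\omega(\frac12+\delta)<\frac\pi2$. On the interval $\mathcal I=[-(1+\delta)\ell,\log4]$ define
$$\psi(y)=-\frac{\sigma\omega}\ell\tan\Big(\omega\Big(\frac y\ell+\frac12\Big)\Big),$$
and extend $\psi$ continuously by constants. It is nonincreasing. On $\mathcal I$ its $j$-th derivative is $O(\ell^{-1-j})$ for $j=0,1,2$, and
$$\sigma\psi'+\psi^2=-\sigma^2\omega^2/\ell^2.\tag{5.1}$$

Our Lyapunov function is a non-quadratic correction of the quadratic form of [6]:
$$F(x,v)=\frac\gamma2|x|^2+x\cdot v+(1+\psi(y))|v|^2,\qquad y=\log\frac{|v|}{|x|}.$$
It is equivalent to $|x|^2+|v|^2$, since $\gamma\ge0.9$ and $|\psi|\le0.1$.

Write $u=H_sx$. From $(H_s-mI)(MI-H_s)\succeq0$ we get
$$x\cdot u\ge|u|^2+mM|x|^2.\tag{5.2}$$
In particular, $x\cdot u\ge0$ and $|u|\le|x|$. The drift of $F$ under (2.3) is
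$$\mathcal LF=v\cdot\nabla_xF-u\cdot\nabla_vF+\lambda\big(F(x,\alpha v)-F(x,v)\big).$$
At an endpoint of $\mathcal I$ we use the value of $\psi'$ from inside $\mathcal I$. This is legitimate because $\dot y=0$ at almost every time spent there.

Put $\rho=x\cdot v/|x|^2$, $q=1+\psi+\psi'/2$ and $\Delta=\psi(y+\log\alpha)-\psi(y)$, with $\Delta=0$ if $\alpha=0$. Direct computation gives
$$\mathcal LF=-x\cdot u-2q\,u\cdot v+\big[1-2\beta(1+\psi)+\lambda\alpha^2\Delta-\psi'\rho\big]|v|^2.$$
Using (5.2) and completing the square,
$$\mathcal LF\le-mM|x|^2-|u+qv|^2+\big(E+|\psi'|\rho\big)|v|^2,\tag{5.3}$$
where
$$E=2(1-\beta)(1+\psi)+\psi'+(\psi+\psi'/2)^2+\lambda\alpha^2\Delta.$$

Since $\Delta=O(\ell^{-2})$, the quantity $E$ decreases with $\beta$. It is therefore enough to bound it at $\beta=1-a/\ell^2$, where $E\le C\ell^{-2}$ for all $y$. For $y\in\mathcal I$ we have
$$\lambda\alpha^2\Delta\le(\sigma-1)\psi'+O(\ell^{-3}).$$
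This follows from Taylor's formula and the definition of $\sigma$, because the constant extension of $\psi$ only reduces $\Delta$. Thus (5.1) gives $E\le-2c\ell^{-2}$ on $\mathcal I$.

Fix a constant $\rho_0>0$ with $\rho_0\sup|\psi'|\le c\ell^{-2}$. There are four cases.

1. If $y\in\mathcal I$ and $\rho\le\rho_0$, the last term of (5.3) is at most $-c\ell^{-2}|v|^2$.
2. If $y\in\mathcal I$ and $\rho>\rho_0$, then $x\cdot(u+qv)\ge q\rho_0|x|^2$. As $|v|\le4|x|$, we get $|u+qv|\ge\rho_0|v|/8$ and $\rho\le4$. The negative square dominates the last term.
3. If $y>\log4$, then $\psi'=0$ and $|u|\le|v|/4$. Hence $|u+qv|\ge|v|/2$, and the square dominates again.
4. If $y<-(1+\delta)\ell$, then $\psi'=0$ and $(E+c\ell^{-2})|v|^2\le\kappa^{-1-\delta}|x|^2$.

Cases 3 and 4 include $x=0$ and $v=0$, respectively. In every case,
$$\mathcal LF\le-m(1-\ell^{-3})|x|^2-c\ell^{-2}|v|^2.$$
On the other hand, $F\le(\gamma/2+\ell^{-3})|x|^2+\ell^3|v|^2$. Since $m\ell^5\to0$, we conclude that
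$$\mathcal LF\le-\mu F,\qquad\mu=\frac{m(1-\ell^{-3})}{\gamma/2+\ell^{-3}}.$$
Dynkin's formula gives $\mathbb EF(x_t,v_t)\le e^{-\mu t}F(x_0,v_0)$ for every control, which proves (i). $\square$

### 5.2 Proof of (ii)

We take $k=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $D$ be the closed disc with diameter $[m,M]$, so that $h=h_1+ih_2\in D$ exactly when
$$h_2^2\le(h_1-m)(M-h_1).$$
For $h\in D$ and $x\neq0$, the map $y\mapsto\frac12y+(h-\frac12)(x/\overline x)\,\overline y$ is symmetric, has spectrum in $[m,M]$, and sends $x$ to $hx$. We may therefore use $\dot v=-h_sx$ in (2.3), for any $D$-valued Borel function $h_s$ of the history.

**Small refreshment rates.** Suppose $\beta\le1/4$, so that $\gamma\le1/2$. Take the constant $h=\frac12-i\gamma/\sqrt2\in D$. The mean of $x$ solves $\ddot x+\gamma\dot x+hx=0$, which has the solution $e^{it/\sqrt2}$. Hence $G_1(t)\ge1$ for all $t$. From now on, assume $1/4\le\beta\le1-a/\ell^2$.

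**The angular velocity.** Choose $0<b<1/\sigma$ with $\pi^2/b^2<2a$, and set
$$t_*=b\ell,\qquad\theta=\ell^{-10},\qquad\eta^2=m\ell^{10},\qquad\varphi(t)=\sin(\pi t/t_*)\mathbf 1_{\{t\le t_*\}}.$$
Let $N_t$ count the refreshments and let $Y_t=\alpha^{N_t}e^{\beta t}$. Then $Y_t^2$ is a martingale with mean one. With $\tau=\inf\{t:\eta Y_t\ge\theta\}$, define
$$w_t=\eta\,\alpha^{N_t}e^{\beta(t\wedge\tau)}\varphi(t).$$
This process is multiplied by $\alpha$ at each refreshment, and it vanishes at $0$ and after $t_*$. Writing $\dot w$ for its derivative between jumps,
$$|w_t|\le\min(\theta,\eta Y_t),\qquad|\dot w_t|\le2\min(\theta,\eta Y_t).\tag{5.4}$$

For $t\le t_*$ and small $r>0$, optional stopping gives
$$\mathbb E[Y_t^2;\tau\le t]=\mathbb E[Y_\tau^2;\tau\le t]\le(\eta/\theta)^{2r}\,\mathbb EY_{t_*}^{2+2r}.$$
Here $(\eta/\theta)^{2r}\le\ell^{30r}e^{-2r\ell}$, and
$$\log\mathbb EY_{t_*}^{2+2r}=2\beta t_*\Big(r-\frac{\alpha^2(1-\alpha^{2r})}{1-\alpha^2}\Big)=2\beta b\ell\,\big(\sigma r+O(r^2)\big).$$
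Since $\beta b\sigma\le b\sigma<1$, a small fixed $r$ gives $\mathbb E[Y_t^2;\tau\le t]\le Ce^{-c\ell}$. Consequently
$$\begin{aligned}\mathbb E\int_0^{t_*}(w^2-\dot w^2)\,dt&=\eta^2\int_0^{t_*}\big(\varphi^2-(\beta\varphi+\dot\varphi)^2\big)dt+O(\eta^2\ell e^{-c\ell})\\&=\frac{\eta^2t_*}2\Big(1-\beta^2-\frac{\pi^2}{t_*^2}\Big)+O(\eta^2\ell e^{-c\ell})\ \ge\ \frac{c\eta^2}\ell.\end{aligned}\tag{5.5}$$

**The control.** Call a state *good* if $x\ne0$ and $v/x$ is a real number in $[-\theta,\theta]$. From a good state, we steer the system on $[0,\ell^2]$ so that $v/x=\rho+iw$, with $\rho$ real and $w$ as above. Between jumps, the equation $\dot v=-hx$ reads
$$\dot\rho=w^2-\rho^2-h_1,\qquad\dot w=-h_2-2\rho w.$$
At jumps, both $\rho$ and $w$ are multiplied by $\alpha$. We therefore choose
$$h_2=-\dot w-2\rho w,\qquad h_1=m+(1+\theta)h_2^2,$$
let $\rho$ solve the resulting equation, and put $x_t=x_0\exp\int_0^t(\rho+iw)\,ds$.

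As long as $|\rho|\le2\theta$, we have $|h_2|\le3\theta$. Then $(1+\theta)(M-h_1)\ge1$, so $h\in D$, and also $|\dot\rho|\le C\theta^2$. Jumps only reduce $|\rho|$, and $\theta^2\ell^2=o(\theta)$. Hence $|\rho|<2\theta$ on all of $[0,\ell^2]$, and the control is admissible. If at least one refreshment occurs, then
$$|\rho_{\ell^2}|\le\alpha\theta+C\theta^2\ell^2\le\theta,$$
so the final state is good.

**Absence of decay.** Let $V=|x|(\gamma+\rho)$. Its drift is
$$|x|\big[\rho(\gamma+\rho)+w^2-\rho^2-h_1-\gamma\rho\big]=|x|(w^2-h_1).$$
On $[0,\ell^2]$ we have $|x_t|/|x_0|=1+O(\theta\ell^2)$ and $h_1\le m+\dot w^2+C\theta(w^2+\dot w^2)$. By (5.4), $\mathbb E\int(w^2+\dot w^2)\,dt\le5\eta^2t_*$. Dynkin's formula and (5.5) now give
$$\frac{\mathbb EV_{\ell^2}-V_0}{|x_0|}\ge\frac{c\eta^2}\ell-C\theta\ell^3\eta^2-Cm\ell^2=m\,(c\ell^9-C\ell^3-C\ell^2)\ge m.$$
Since $\lambda\ge1/2$, the event of no refreshment contributes at most $Ce^{-\ell^2/2}|x_0|\le m|x_0|$ to $\mathbb EV_{\ell^2}$. Therefore
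$$\mathbb E\big[V_{\ell^2};\ \text{the final state is good}\big]\ge V_0.$$

Start from $(x_0,v_0)=(1,0)$ and repeat the construction on successive intervals of length $\ell^2$. If an interval ends in a state that is not good, use $h=m$ from then on. By induction, the expectation of $V_{n\ell^2}$ on the event that the first $n$ intervals all end in good states is at least $V_0=\gamma$. On good states $V\le2\gamma|x|$. Hence $G_1(n\ell^2)\ge1/2$ for all $n$, which proves (ii). $\square$

### 5.3 Proof of Corollary 5

By Theorems 1, 2 and 4, each of the three rates is nonpositive for $\lambda\le\lambda_0$, where $\lambda_0$ is respectively $\chi_*$, $2\chi_*$, or $\lambda_A$ with $A>A_*$. The function $\mu_G$ decreases on $[2\sqrt m,\infty)$. For $\lambda>\lambda_0$ and large $\kappa$, (2.1) therefore bounds the rate by
$$\mu_G\big((1-\alpha)\lambda_0\big)=\frac{2m}{(1-\alpha)\lambda_0}\big(1+O(\kappa^{-1})\big).$$
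This gives the three upper bounds, after letting $A\downarrow A_*$ in the last one.

For the matching $H^1$ bound, take $\lambda=\chi_*+\sqrt m$ in Theorem 1 and Lemma A.1. For the matching contraction bound, take $\lambda=\lambda_A$ in Theorem 4(i) and let $A\uparrow A_*$. $\square$

## Appendix A. Auxiliary results

The order of the following rate is known; see [11] for $\alpha=0$. We need partial refreshment and the leading constant for large $\gamma$, so we include a proof. It uses a modified norm in the manner of [7], and is a linear analogue of the transport corrector of [10].

**Lemma A.1.** *With $\epsilon=\min(\sqrt m,\gamma/2)$,*
$$\mu_{L^2}\ge\frac{2m\epsilon(1-\epsilon/\gamma)}{3m+\epsilon\gamma}>0.$$
*For $\gamma\ge2\sqrt m$, the right side is $\frac{2m}\gamma\big(1-O(\sqrt m/\gamma)\big)$.*

*Proof.* Let $\Lambda=\nabla_x^*\nabla_x$ act on functions of $x$. Strong convexity gives $\Lambda\succeq m$ on centred functions. Bochner's formula gives $\|\nabla^2\phi\|\le\|\Lambda\phi\|$, with the Hilbert–Schmidt norm on matrices.

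By density, it suffices to consider $f=P^tf_0$ with $f_0$ centred and in the domain of $B$. Let $g$ and $j$ be the averages of $f$ and $vf$ over $v$, and put $f^\perp=f-g$. Then $\|j\|\le\|f^\perp\|$ and $\frac d{dt}\|f\|^2\le-2\gamma\|f^\perp\|^2$. For $\zeta\in C_c^\infty(\mathbb R^d)$, antisymmetry of $B$ gives
$$\frac d{dt}\langle\zeta,g\rangle=-\langle\nabla\zeta,j\rangle,$$
$$\frac d{dt}\langle\nabla\zeta,j\rangle=\langle\Lambda\zeta,g\rangle-\big\langle v\cdot\nabla^2\zeta\,v-\operatorname{tr}\nabla^2\zeta,\,f^\perp\big\rangle-\gamma\langle\nabla\zeta,j\rangle.$$
Both identities extend to the domain of $\Lambda$, for which $C_c^\infty$ is a core.

Put $\phi=\Lambda^{-1}g$ and $R=\frac12\|\nabla\phi\|^2$. The first identity gives $\|\nabla\dot\phi\|\le\|j\|$ and $\dot R=-\langle\nabla\phi,j\rangle$. The second then gives
$$\ddot R+\gamma\dot R\le\|f^\perp\|^2+\sqrt2\,\|g\|\,\|f^\perp\|-\|g\|^2.$$
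Let $\mathcal E=\|f\|^2+\epsilon(\dot R+\gamma R)$. Young's inequality yields
$$\dot{\mathcal E}\le-\Big(\frac{3\gamma}2-\epsilon\Big)\|f^\perp\|^2-\epsilon\Big(1-\frac\epsilon\gamma\Big)\|g\|^2\le-\epsilon\Big(1-\frac\epsilon\gamma\Big)\|f\|^2.$$
Finally, $0\le R\le\|f\|^2/(2m)$ and $|\dot R|\le\|f\|^2/(2\sqrt m)$, so
$$\tfrac12\|f\|^2\le\mathcal E\le\Big(\frac32+\frac{\epsilon\gamma}{2m}\Big)\|f\|^2.$$
Grönwall's lemma completes the proof. $\square$

**Lemma A.2.** *Let $U_0$ be smooth on $\mathbb R^n$. Let $H$ be a smooth map from $\mathbb R^n$ to the symmetric $k\times k$ matrices, constant outside a compact set. Suppose the spectra of $\nabla^2U_0$ and $H$ lie in a compact subset of $(m,M)$. Then some smooth $U\in\mathcal S$ on $\mathbb R^{n+k}$ equals $U_0(s)+\frac12y\cdot H(s)y$ for all $s$ and all sufficiently small $|y|$.*

*Proof.* Choose a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\eta>0$, let $\zeta(y)=\vartheta(\eta\log(|y|/\eta))$. This function equals $1$ near the origin and vanishes for $|y|\ge\eta$. Its first and second derivatives are $O(\eta/|y|)$ and $O(\eta/|y|^2)$. Set
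$$U(s,y)=U_0(s)+\frac{\bar m}2|y|^2+\frac12\zeta(y)\,y\cdot(H(s)-\bar mI)y.$$
Up to an error that is uniformly $O(\eta)$, its Hessian is block diagonal with blocks $\nabla^2U_0$ and $\zeta H+(1-\zeta)\bar mI$. Its spectrum therefore lies in $[m,M]$ when $\eta$ is small. $\square$
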